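# Generalized Low-Rank Matrix Bandits with $d^{11/8+o(1)}\sqrt T$ Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generalized low-rank matrix bandit, the mean reward of an arm $X$ is $\mu(\langle X,\Theta^*\rangle)$, where $\Theta^*$ is an unknown $d_1\times d_2$ matrix of rank $r$. Let $d=d_1+d_2$. Kang, Hsieh and Lee proved a regret bound with leading term $\sqrt{dMrT}/D_{rr}$, where $M$ measures the quality of an exploration distribution and $D_{rr}$ is the smallest nonzero singular value of $\Theta^*$. In the standard regime $M=O(d^2)$, their bound and the other published bounds for general arm sets grow at least as $d^{3/2}\sqrt T$. For fixed arm sets we obtain

$$d^{o(1)}\,\tilde O\Big(\big(d^{3/8}r^{5/8}\sqrt{M/D_{rr}}+(dr)^{5/4}\big)\sqrt T+dM/D_{rr}^2\Big).$$

For $M=O(d^2)$ and constant $r$ and $D_{rr}$, the leading term is $d^{11/8+o(1)}\sqrt T$. The gain comes from the second-order error of subspace estimation. We show that it shrinks by a polynomial factor when exploration alternates with pulls of uncertain, nearly optimal arms. The result is statistical: our algorithm does not run in polynomial time.

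## 1 Introduction

Many sequential decisions concern a pair of objects, such as a user and an item. An action is then described by a matrix of features, and the reward often depends on it through a matrix of small rank. A basic question is how far this structure reduces the regret.

We study this question in the generalized linear model of Lu, Meisami and Tewari [17]. The main approach goes back to Jun et al. [11], who estimate the singular subspaces of $\Theta^*$ and then solve a bandit problem of effective dimension about $dr$. Kang, Hsieh and Lee [12] extended it to nonlinear links. Their main theorem gives the G-ESTT algorithm regret

$$\tilde O\big((\sqrt{dMr}/D_{rr}+dr)\sqrt T\big).\tag{1}$$

The first term pays for the block of $\Theta^*$ orthogonal to both estimated subspaces. This block is a product of two estimation errors, and these analyses bound its effect by its Frobenius norm.

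We show that the learner can do better, without any symmetry or curvature of the arm set. Our contributions are as follows.

**1)** We prove an inequality for Bayesian estimation of quadratic functions of a vector in $\mathbb R^k$ (Theorem 4.3). Unit-precision observations of the vector give uniform error about $k$, and so does a unit bound on the posterior variances. Together they give $k^{3/4+o(1)}$.

**2)** We derive a frequentist procedure that estimates the values of all arms in any given subset (Theorem 4.4).

**3)** We combine it with elimination to improve (1) (Theorem 4.5). The exponent of $d$ falls from $3/2$ to $11/8+o(1)$, and the factor $1/D_{rr}$ in the leading term becomes $1/\sqrt{D_{rr}}$.

Unlike G-ESTT, our algorithm requires a fixed arm set and is not computationally efficient.

**Notations.** For vectors, matrices, tensors and linear maps, $\|\cdot\|$ is the Euclidean (Frobenius) norm. The operator norm is $\|\cdot\|_{\rm op}$. A random vector $a$ is *$v$-sub-Gaussian* if $\mathbb Ee^{\langle u,a\rangle}\le e^{v\|u\|^2/2}$ for all $u$. We put $k=\max\{dr,16\}$. The symbol $\phi$ denotes a factor $\exp(O(\sqrt{\log k\log\log k}))=d^{o(1)}$, which may change between occurrences. The relation $\lesssim$ hides constants depending only on the link and the noise level. The notation $\tilde O$ also hides a fixed power of logarithms of the parameters.

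## 2 Related Work

Jun et al. [11] conjectured that $d^{3/2}\sqrt{rT}$ is optimal for bilinear bandits, and Jang et al. [9] removed the factor $\sqrt r$ in that setting. For general matrix arms, Lu et al. [17] gave the inefficient algorithm LowGLOC, with regret $\tilde O(d^{3/2}\sqrt{rT})$, and a lower bound $\Omega(dr\sqrt T)$. Jang, Zhang and Jun [10] sharpened subspace estimation through experimental design, and Lee et al. [15] extended their estimator to nonlinear links. The design quantity of [10] has order $d^3$ on the Frobenius ball and enters the $\sqrt T$ bound through its square root. The recent multi-objective bound of Xue et al. [22] retains the first term of (1).

Smaller exponents are known for special arm sets. These include balls and spheres [1, 8, 13], small finite sets [14], and random menus of bounded size [16]. We know of no published exponent below $3/2$ for all arm sets with a well-conditioned exploration distribution.

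Our proof uses several earlier ideas. Lattimore and Hao [13] and Huang et al. [8] observed that weak knowledge of one factor makes the other easier to learn. We track posterior covariances as in Eldan's stochastic localization [6, 7], and Lemma B.1 is a variant of the pinning lemma discussed by El Alaoui and Montanari [5]. The comparison of variance with information follows Russo and Van Roy [19]. The use of minimax duality follows Bubeck et al. [3]. The main geometric tool is Pisier's $K$-convexity inequality [18].

## 3 Preliminaries

The arm set $\mathcal X\subset\mathbb R^{d_1\times d_2}$ is compact and known. Pulling $X_t$ returns

$$y_t=\mu(\langle X_t,\Theta^*\rangle)+\eta_t.$$

The noise is drawn afresh from a $\sigma_0^2$-sub-Gaussian law that may depend on the arm. The regret is

$$Regret_T=\sum_{t=1}^T\Big(\max_{X\in\mathcal X}\mu(\langle X,\Theta^*\rangle)-\mu(\langle X_t,\Theta^*\rangle)\Big).$$

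Our analysis passes through the following abstract model.

**Definition 3.1.** A *quadratic model* is a finite family of functions on a finite set $\Omega$, spanning a space of dimension at most $k^2$, of the form

$$f_x=c_x+b_x^\top w+w^\top Q_xw+\langle\alpha_x,Z\rangle .$$

Here $w\in\mathbb R^k$ and the vector $Z$ are functions of $\omega\in\Omega$, each $Q_x$ is symmetric, and

$$\|w\|,\|Z\|\le\sqrt k,\qquad \|Q_x\|,\|\alpha_x\|\le1,\qquad \|b_x\|\le H.$$

A *hint* is an observation $w+\nu$, where $\nu$ is $k$-sub-Gaussian given $\omega$ and all earlier observations.

**Assumption 3.2.** Some distribution on $\mathcal X$ satisfies $\mathbb E[\mathrm{vec}(X)\mathrm{vec}(X)^\top]\succeq I/M$, where $M\ge d^2$.

**Assumption 3.3.** All arms and $\Theta^*$ have Frobenius norm at most $1$. The matrix $\Theta^*$ has rank $r$, and its $r$-th singular value is at least $D_{rr}>0$.

**Assumption 3.4.** On $[-1,1]$, the derivative $\mu'$ is Lipschitz and $0<c_\mu\le\mu'\le k_\mu$.

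The learner knows $\mu,\sigma_0,r,M$ and $D_{rr}$. Taking traces shows that the moment condition already forces $M\ge d_1d_2$. Thus $M\ge d^2$ costs only a constant when $d_1\asymp d_2$, as in [12].

Assumption 3.2 is the second-moment part of the exploration condition in [17]. Kang et al. instead bound the second moment of each entry of a score by $M$. When the entries of $X$ are independent, their score is the joint score $\mathsf S$, and $\mathbb E\langle u,\mathsf S\rangle^2\le M$ for every unit $u$. Whenever this last inequality holds, Stein's identity gives

$$1=\mathbb E[\langle u,\mathsf S\rangle\langle u,X\rangle]\le\big(M\,\mathbb E\langle u,X\rangle^2\big)^{1/2},$$

which is our moment condition with the same $M$. We need neither a density nor independence.

In an exponential family, $\mu''$ is a multiple of the third central moment of the reward. The Lipschitz condition therefore holds when the family is uniformly sub-Gaussian on $[-1,1]$.

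## 4 Main Results

We call the algorithm Generalized Explore Subspace Then Eliminate (G-ESTE). It repeatedly calls a two-stage estimator. Stage 1 reduces the problem to a quadratic model, and Stage 2 solves that model. The estimator receives a finite set $\mathcal A\subseteq\mathcal X$ and a scale $\tau$, with

$$0<\tau\le D_{rr}/\sqrt d,\qquad \varepsilon:=2\sqrt r\,\tau^2/D_{rr}.\tag{2}$$

### 4.1 Stage 1: Subspace Exploration

We first remove the link, using the antithetic multilevel construction described by Blanchet, Glynn and Pei [2].

**Lemma 4.1.** For $\eta\in(0,1/2)$ there is a procedure that pulls a given arm $X$ an expected $O(\log(1/\eta))$ times. It returns a value in $\{-\sigma,\sigma\}$, where $1\le\sigma\lesssim\log^2(1/\eta)$, whose mean is within $\eta$ of $\langle X,\Theta^*\rangle$.

We call one such run a *probe*. An *ideal probe* has values $\pm\sigma$ and exactly the correct mean.

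Stage 1 uses $\tilde O(M/\tau^2)$ probes to form two independent least-squares estimates of $\Theta^*$. Rotate all matrices into the singular bases of the first estimate, and divide them into blocks with an $r\times r$ upper-left block. Let $A_0$ be that block of the second estimate. Call a matrix $\Theta$ *plausible* if it has rank $r$, satisfies $\|\Theta\|\le1$, and

$$\|\Theta_{12}\|_{\rm op},\|\Theta_{21}\|_{\rm op}\le\frac{\tau\sqrt d}2,\qquad
\|\Theta_{11}-A_0\|\le\frac{\tau r}2,\qquad
\sigma_{\min}(\Theta_{11}),\sigma_{\min}(A_0)\ge\frac{D_{rr}}2.\tag{3}$$

**Lemma 4.2.** With ideal probes, $\Theta^*$ is plausible with probability at least $0.99$. On any finite set of plausible matrices, the functions $f_X(\Theta)=\langle X,\Theta\rangle/\varepsilon$, $X\in\mathcal A$, form a quadratic model with $H=1/\tau$. One hint costs $\tilde O(M/(k\tau^2))$ ideal probes.

Both lemmas are proved in Appendix A.

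### 4.2 Stage 2 of G-ESTE

Hints use arbitrary arms of $\mathcal X$, so they are expensive in regret. Pulls inside $\mathcal A$ are cheap once $\mathcal A$ contains only good arms. We use the cheap pulls to keep all posterior variances small. The next theorem shows that this makes the hints more useful.

**Theorem 4.3** (Bounds for quadratic models). Let $\omega$ have any prior. Suppose observations arrive in steps, with history $\mathcal F_s$ after step $s$. Assume each step begins with a hint and ends with

$$\max_x\operatorname{Var}(f_x\mid\mathcal F_s)\le1.\tag{4}$$

There is an integer $S\le k\phi$, depending only on $k$, such that for an independent $s^*$ uniform on $\{S,\dots,S+k-1\}$,

$$\mathbb E\max_x\big|f_x-\mathbb E[f_x\mid\mathcal F_{s^*}]\big|\le\Psi:=\phi\,k^{3/4}\log(2+H).$$

The proof is in Appendix B. To see where the exponent comes from, pretend that the posterior covariance stays equal to $\lambda I$. Then $k$ hints move the posterior mean by about $\lambda g$, where $g$ is standard Gaussian. The gradient of $f_x$ moves by $2\lambda Q_xg$, so (4) suggests $\max_x\|Q_xg\|\lesssim\lambda^{-3/2}$.

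The posterior error $\Delta$ is itself sub-Gaussian, and its length is about $\sqrt{k\lambda}$. This suggests

$$\max_x|\Delta^\top Q_x\Delta|\lesssim\min\{\sqrt k/\lambda,\ k\lambda\}\le k^{3/4}.$$

In fact the covariance changes with the data, and the variance of $f_x$ need not control its gradient. The proof handles both difficulties.

To remove the prior, let $\Omega$ be a maximal $\eta$-separated set of plausible matrices, and consider the following finite game. Nature chooses $\omega\in\Omega$. The learner adaptively requests at most $S+k$ hints and at most $\lceil200\sigma^2\log|\Omega|/\varepsilon^2\rceil$ ideal probes of arms in $\mathcal A$. It then names $\hat\omega\in\Omega$, and wins if $\max_{X\in\mathcal A}|f_X(\hat\omega)-f_X(\omega)|\le200\Psi$.

> **Algorithm 1: Estimate**$(\mathcal A,\tau,\delta)$
>
> 1. **Stage 1.** Compute the rotation, $A_0$ and $\Omega$.
> 2. **Stage 2.** Play an optimal mixed strategy of the game, using actual probes. Record $\langle X,\hat\omega\rangle$ for each $X\in\mathcal A$.
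> 3. Repeat steps 1–2 independently $O(\log(2/\delta))$ times, and return the median for each arm.
>
> A repetition records zeros if $\Omega$ is empty or if it exhausts a pull budget specified in Appendix C.

**Theorem 4.4** (Uniform estimation). Algorithm 1 makes at most $\phi\,\tilde O(M/\tau^2)$ pulls in $\mathcal X$ and $\tilde O(k/\varepsilon^2)$ further pulls in $\mathcal A$. With probability at least $1-\delta$, it estimates $\langle X,\Theta^*\rangle$ for all $X\in\mathcal A$ with error at most $\phi\,\tilde O(k^{3/4}\varepsilon)$.

### 4.3 Overall regret of G-ESTE

> **Algorithm 2: G-ESTE**
>
> 1. Let $\mathcal A_0\subseteq\mathcal X$ be a finite $1/T$-net. Put $\tau_j^2=2^{-j}D_{rr}^2/d$, and define $\varepsilon_j$ by (2).
> 2. Put $\Xi=M\sqrt r/D_{rr}+k^{7/4}$. Let $j^*$ be the first $j\ge0$ with $\varepsilon_j^2\le\Xi/(k^{3/4}T)$.
> 3. For $j=0,\dots,j^*$, run Estimate$(\mathcal A_j,\tau_j,\delta/(j^*+1))$, and let $\gamma_j$ be its error bound. Keep in $\mathcal A_{j+1}$ the arms whose estimates are within $2\gamma_j$ of the largest.
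> 4. Play any arm of $\mathcal A_{j^*+1}$ for the remaining rounds.

**Theorem 4.5** (Regret of G-ESTE). Under Assumptions 3.2–3.4, for every horizon $T$, with probability at least $1-\delta$,

$$Regret_T\le d^{o(1)}\,\tilde O\left(\Big(d^{3/8}r^{5/8}\sqrt{\frac M{D_{rr}}}+(dr)^{5/4}\Big)\sqrt T+\frac{dM}{D_{rr}^2}\right).$$

In particular, if $M=O(d^2)$, $D_{rr}\asymp r^{-1/2}$ and $r\le d^{1/3}$, then

$$Regret_T\le d^{o(1)}\,\tilde O\big(d^{11/8}r^{7/8}\sqrt T+d^3r\big).$$

**Remark.** We always have $D_{rr}\le r^{-1/2}$. Hence the first term is smaller than (1) by a factor of at least $(dr)^{1/8}$, and the second by at least $(d/r)^{1/4}$. The additive term is at most (1) whenever (1) is at most $T$. In the special case above, the leading term also improves on LowGLOC by $(d/r^3)^{1/8}$, up to the factor $d^{o(1)}$.

## 5 Conclusion

For every fixed arm set with a well-conditioned exploration distribution, generalized low-rank bandits admit regret with dimension exponent $11/8+o(1)$. We do not claim that this exponent is optimal. Two further questions are whether the exploration assumption can be removed, and whether the same regret can be reached efficiently with an optimization oracle for the arm set.

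# Appendix

## A Analysis of Stage 1

### A.1 Proof of Lemma 4.1

Extend $\psi=\mu^{-1}$ affinely to $\mathbb R$, so that $\psi'$ is bounded and Lipschitz. Let $a_j$ be the expectation of $\psi$ at the average of $2^j$ rewards from $X$. Taylor's theorem gives $|a_j-\langle X,\Theta^*\rangle|\lesssim2^{-j}$.

For $j\ge1$, let $p,q$ be independent averages of $2^{j-1}$ rewards, and set

$$V_j=2^j\Big[\psi\Big(\frac{p+q}2\Big)-\frac{\psi(p)+\psi(q)}2\Big].$$

Then $\mathbb EV_j=2^j(a_j-a_{j-1})$ and $|V_j|\lesssim2^j(p-q)^2$. Thus $V_j$ has sub-exponential norm $O(1)$.

Draw independent $I_j\sim\mathrm{Bernoulli}(2^{-j})$ and one more reward $y$. Form

$$V=\psi(y)+\sum_{j=1}^{n}I_jV_j,$$

computing $V_j$ only when $I_j=1$. This uses $n+1$ pulls in expectation. The variable $V$ has mean $a_n$ and sub-exponential norm $O(n)$.

Clipping $V$ at $\pm\sigma$, with $\sigma$ a large constant times $n^2$, changes its mean by at most $2^{-n}$. Round the result randomly to $\pm\sigma$, preserving its mean, and take $n=O(\log(1/\eta))$. ∎

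### A.2 Proof of Lemma 4.2

The matrix Chernoff inequality [20, Theorem 5.1.1] shows that $n$ draws from the distribution in Assumption 3.2 have Gram matrix $\succeq nI/(2M)$ with probability at least $1-d^2e^{-n/(8M)}$. A deterministic design with this property therefore exists for every $n>16M\log d$. With ideal probes, its least-squares error is $(2M\sigma^2/n)$-sub-Gaussian.

Choose $n=\tilde O(M/\tau^2)$ so that this parameter is a sufficiently small constant times $\tau^2$. With probability at least $0.99$, both estimates have operator-norm error at most $\tau\sqrt d/8$, and $\|\Theta^*_{11}-A_0\|\le\tau r/2$. The first claim follows from a net argument. The second follows from Markov's inequality, since the second estimate is independent of the rotation.

The first estimate is diagonal after rotation, and $\tau\sqrt d\le D_{rr}$. Weyl's inequality now gives (3).

For a plausible $\Theta$, let $w$ list the entries of $(\Theta_{11}-A_0,\Theta_{12},\Theta_{21})/\tau$, padded with zeros to length $k$. Then $\|w\|^2\le(r^2+2dr)/4\le k$. Since $\Theta$ has rank $r$,

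$$\Theta_{22}=\Theta_{21}A_0^{-1}\Theta_{12}+\varepsilon Z,\qquad Z:=\Theta_{21}(\Theta_{11}^{-1}-A_0^{-1})\Theta_{12}/\varepsilon .$$

By (2) and (3),

$$\|Z\|\le\frac{\tau^3dr}{2D_{rr}^2\varepsilon}\le\sqrt k.$$

The function $\langle X_{22},\Theta_{21}A_0^{-1}\Theta_{12}\rangle/\varepsilon$ is a quadratic form in $w$. Its symmetric matrix has norm at most $\tau^2\|X_{22}\|\|A_0^{-1}\|/\varepsilon\le1$. We take $\alpha_X=X_{22}$.

The other three blocks contribute an affine function with $\|b_X\|\le\tau/\varepsilon\le1/\tau$. The functions $f_X$ span at most $d_1d_2\le k^2$ dimensions.

Finally, a fresh design of size $\tilde O(M/(k\tau^2))$ has $k\tau^2$-sub-Gaussian error. Such a design exists because $k\tau^2\lesssim1$. The corresponding blocks of its estimate give a hint. ∎

## B Proof of Theorem 4.3

Write $\mathbb E_s$ for expectation given $\mathcal F_s$, and $\mathbb E_s^*$ for expectation given $\mathcal F_s$ and $\omega$. The hint of step $s$ is $w+\nu_s$. Set

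$$\hat w_s=\mathbb E_sw,\qquad\Delta_s=w-\hat w_s,\qquad C_s=\mathbb E_s\Delta_s\Delta_s^\top,\qquad z_s=\Delta_s+\nu_{s+1}.$$

We have $\|\Delta_s\|\le2\sqrt k$, $\operatorname{tr}C_s\le k$, and $\mathbb E_sC_t\preceq C_s$ for $t\ge s$. The vector $z_s$ is $\mathcal F_{s+1}$-measurable. By Hoeffding's lemma, it is $2k$-sub-Gaussian given $\mathcal F_s$.

If $t\ge s+k$, then

$$\Delta_t\text{ is 4-sub-Gaussian given }\mathcal F_s,\qquad\mathbb E_sC_t\preceq I.\tag{5}$$

Indeed, the average $\bar\nu$ of the next $k$ noises is $1$-sub-Gaussian, and $\Delta_t=\mathbb E_t\bar\nu-\bar\nu$.

For a random tensor $Y$, define $[Y]=\sup_{\|F\|=1}(\mathbb E\langle F,Y\rangle^2)^{1/2}$. Applying Cauchy–Schwarz to each coordinate of $V$ gives

$$\|\mathbb E[Y\otimes V]\|\le[Y]\,(\mathbb E\|V\|^2)^{1/2}.\tag{6}$$

We also use (6) conditionally, and we reorder tensor factors freely inside norms.

### B.1 Useful Lemmas

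We cite three results. In each, $g$ is a standard Gaussian vector.

- **Sub-Gaussian comparison** (Talagrand; see [21, §8.6]). If $a$ is $v$-sub-Gaussian and $N$ is a seminorm, then $\mathbb EN(a)^2\lesssim v\,\mathbb EN(g)^2$.
- **$K$-convexity** ([18, Chapter 2]). If $\Phi(g)$ takes values in an $n$-dimensional normed space, then $\|\sum_ig_i\,\mathbb E[g_i\Phi]\|_{L^2}\lesssim\log(2n)\,\|\Phi\|_{L^2}$.
- **Matrix Gaussian series** ([20, Theorem 4.1.1]). If $A=\sum_ig_iA_i$ has size $m\times n$, then $\mathbb E\|A\|_{\rm op}^2\lesssim\log(m+n)\max\{\|\mathbb EAA^\top\|_{\rm op},\|\mathbb EA^\top A\|_{\rm op}\}$.

**Lemma B.1.** For every square-integrable random tensor $V$,

$$\sum_s\mathbb E\|\mathbb E_s[\Delta_s\otimes V]\|^2\le6k\,\mathbb E\|V\|^2.$$

*Proof.* Since $\Delta_s=z_s-\nu_{s+1}$,

$$\mathbb E_s[\Delta_s\otimes V]=\mathbb E_s[z_s\otimes(\mathbb E_{s+1}V-\mathbb E_sV)]-\mathbb E_s[\nu_{s+1}\otimes(\mathbb E^*_{s+1}V-\mathbb E^*_sV)].$$

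Apply (6) with $[z_s]^2\le2k$ and $[\nu_{s+1}]^2\le k$. Then sum the orthogonal increments of the two martingales. ∎

For $\lambda>0$, define

$$\Gamma_s^\lambda=C_s(C_s+\lambda I)^{-1},\qquad U_s^\lambda=I-\Gamma_s^\lambda,\qquad\xi_s^\lambda=\lambda^{-1/2}U_s^\lambda\Delta_s.$$

The matrix $\Gamma_s^\lambda$ is a smooth substitute for the projection onto eigenvalues above $\lambda$. We omit the superscript when it is $\lambda$. Directly,

$$U_sC_s=\lambda\Gamma_s\preceq C_s,\qquad\mathbb E_s\xi_s\xi_s^\top\preceq I,\qquad\mathbb E_s\xi_sw^\top=\sqrt\lambda\,\Gamma_s.\tag{7}$$

Since $\mathbb E_s\xi_s=0$, condition (4) implies $\|\mathbb E_s[f_x\xi_s]\|\le1$ for every $x$.

**Lemma B.2.** Let $s\le t$, $m=\hat w_t-\hat w_s$ and $\Gamma_{st}=\Gamma_t-\Gamma_s$. Put

$$\Pi_{st}=\Gamma_{st}(C_t+\lambda I)\Gamma_{st}+U_smm^\top U_s.$$

Then

$$U_s(C_t-C_s)=\Gamma_{st}(C_t+\lambda I),\qquad\mathbb E_s\Pi_{st}=\lambda(\Gamma_s-\mathbb E_s\Gamma_t).$$

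In particular, $0\preceq\mathbb E_s\Gamma_{st}^2\preceq\Gamma_s-\mathbb E_s\Gamma_t$.

*Proof.* The first identity follows from $U_s(C_s+\lambda I)=\lambda I=U_t(C_t+\lambda I)$. Multiply it on the right by $U_s=U_t+\Gamma_{st}$ to obtain

$$U_s(C_t-C_s)U_s=\lambda\Gamma_{st}+\Gamma_{st}(C_t+\lambda I)\Gamma_{st}.$$

Take expectations and use $\mathbb E_s(C_t-C_s)=-\mathbb E_smm^\top$. ∎

For a family of $k\times k$ matrices, define $W(R)=(\mathbb E\max_x\|R_x^\top g\|^2)^{1/2}$. Note that $\|R_x\|\le W(R)$.

**Lemma B.3.** Let $B\in\mathbb R^k$ be $2$-sub-Gaussian. Let $\Lambda=(\Lambda_x)_x$ be a random family of vectors in $\mathbb R^k$ with $\max_x\|\Lambda_x\|\le1$. Suppose $\Lambda$ takes values in a fixed linear space of dimension at most $k^3$. Then $R_x=\mathbb E[B\Lambda_x^\top]$ satisfies $W(R)\lesssim\log k$.

*Proof.* Give that space the norm $\max_x\|\Lambda_x\|$, with dual norm $\|\cdot\|_*$. Then $W(R)$ is the $L^2$ norm of $\sum_ig_i\mathbb E[B_i\Lambda]$. Choose a dual-valued $\Phi(g)$ of unit $L^2$ norm whose pairing with this sum equals $W(R)$. With $\Phi_i=\mathbb E[g_i\Phi]$,

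$$W(R)=\mathbb E\Big\langle\Lambda,\sum_iB_i\Phi_i\Big\rangle\le\mathbb E\Big\|\sum_iB_i\Phi_i\Big\|_*\lesssim\Big\|\sum_ig_i\Phi_i\Big\|_{L^2}\lesssim\log k.$$

The last two steps use sub-Gaussian comparison and $K$-convexity. ∎

**Lemma B.4.** Let $a$ be $1$-sub-Gaussian and let $\mathbb Ebb^\top\preceq I$, with arbitrary dependence between $a$ and $b$. Suppose fixed $k\times k$ matrices satisfy

$$\bar Q_x=R_x+\mathcal E\theta_x+K_x,\qquad\|\bar Q_x\|\le1,\quad\|\theta_x\|\le2.$$

Here $\mathcal E$ is linear, and the $K_x$ span at most $k$ dimensions. Then

$$\mathbb E\max_x|a^\top\bar Q_xb|\lesssim\sqrt{\log k}\,\big(\sqrt k(1+W(R))+\|\mathcal E\|\big).$$

*Proof.* We first show that every nonzero linear map $\mathcal M$ into $\mathbb R^{k\times k}$ satisfies

$$\mathbb E\max_{\|\theta\|\le1}|a^\top(\mathcal M\theta)b|\lesssim\sqrt{\log k}\,\big(\|\mathcal M\|+\sqrt k\|\mathcal M\|_{\rm op}\big).\tag{8}$$

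After removing the kernel, write $\mathcal M\theta=\sum_i\theta_iE_i$ with at most $k^2$ terms. Let $A(a)$ have rows $a^\top E_i$, and let

$$\Sigma=\sum_iE_i^\top E_i+\|\mathcal M\|_{\rm op}^2I.$$

The maximum in (8) equals $\|A(a)b\|$, which is at most $\|A(a)\Sigma^{-1/2}\|_{\rm op}\|\Sigma^{1/2}b\|$.

For $A=A(g)\Sigma^{-1/2}$, the first term of $\Sigma$ gives $\mathbb EA^\top A\preceq I$. The second gives $\theta^\top\mathbb E[AA^\top]\theta=\|(\mathcal M\theta)\Sigma^{-1/2}\|^2\le\|\theta\|^2$. The Gaussian series bound and sub-Gaussian comparison yield $\mathbb E\|A(a)\Sigma^{-1/2}\|_{\rm op}^2\lesssim\log k$. Since $\mathbb E\|\Sigma^{1/2}b\|^2\le\operatorname{tr}\Sigma$, Cauchy–Schwarz proves (8).

Now let $\mathcal P$ be the orthogonal projection onto the span of the $K_x$ and the top $k$ left singular vectors of $\mathcal E$. Then

$$\bar Q_x=R_x+\mathcal P(\bar Q_x-R_x)+(I-\mathcal P)\mathcal E\theta_x.$$

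The first term contributes $O(\sqrt kW(R))$, by Cauchy–Schwarz and sub-Gaussian comparison. For the second, apply (8) to $(1+W(R))\mathcal P$, whose rank is at most $2k$. For the third, apply (8) and use $\|(I-\mathcal P)\mathcal E\|_{\rm op}\le\|\mathcal E\|/\sqrt k$. ∎

### B.2 Proposition B.5 with its proof

A *block* consists of $5k$ consecutive steps. We write $t_j=t_0+jk$ for $0\le j\le5$. Below, $\operatorname{avg}_s$ is the average over $t_2\le s<t_3$.

**Proposition B.5.** Let $k^{-1/4}\le\lambda\le k$ and $0<\lambda'\le\lambda$. Let $u$ be an independent uniform time in $[t_0,t_1)$. Put

$$\bar\Gamma=\operatorname{avg}_s\Gamma_s^\lambda,\qquad G=\Gamma_{t_5}^{\lambda'},\qquad\bar Q_x=\mathbb E_u[\bar\Gamma Q_xG].$$

Suppose that, given $u$ and $\mathcal F_u$, the vector $a$ is $v$-sub-Gaussian and the second moment of $b$ is at most $v\min\{1,\lambda'\}I$. Then

$$\mathbb E\max_x|a^\top\bar Q_xb|\lesssim v\,k^{3/4}\log^{3/2}k.$$

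*Proof.* **Step 1: a decomposition of $\bar Q_x$.** Define

$$B=\operatorname{avg}_sU_sz_s,\qquad\xi=\xi_{t_5}^{\lambda'},\qquad\Lambda_x=\mathbb E_{t_5}[f_x\xi],\qquad R_x=\mathbb E_u[B\Lambda_x^\top].$$

The vector $B$ is $\mathcal F_{t_3}$-measurable and is $2$-sub-Gaussian given $\mathcal F_{t_2}$. Also $\|\Lambda_x\|\le1$. Since $\Lambda_x$ is linear in $f_x$, the family $\Lambda$ lies in a fixed space of dimension at most $k^3$. Lemma B.3 gives $W(R)\lesssim\log k$.

Let $y=w+\nu$ and $y'=w+\nu'$ be the average hints over $(t_3,t_4]$ and $(t_4,t_5]$. Each noise is $1$-sub-Gaussian given $\omega$ and the history preceding its interval. We have

$$w^\top Q_xw=(y+y')^\top Q_xw-y^\top Q_xy'+\nu^\top Q_x\nu'.$$

Put $\rho_x=\nu^\top Q_x\nu'+\langle\alpha_x,Z\rangle$. By (7),

$$\Lambda_x=\sqrt{\lambda'}\,G\big(b_x+Q_x(y+y')\big)+\mathbb E_{t_5}[\rho_x\xi].$$

Substituting $y+y'=2\hat w_u+2\Delta_u+\nu+\nu'$ gives

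$$\frac{R_x}{2\lambda\sqrt{\lambda'}}=\bar Q_x+K_x+\frac{\mathbb E_u[YQ_xG]}\lambda+\frac{\mathbb E_u[\rho_xB\xi^\top]}{2\lambda\sqrt{\lambda'}},\tag{9}$$

where

$$Y=B\Big(\Delta_u+\frac{\nu+\nu'}2\Big)^\top-\lambda\bar\Gamma,\qquad K_x=\frac{\mathbb E_u[B(b_x+2Q_x\hat w_u)^\top G]}{2\lambda}.$$

Given $u$ and $\mathcal F_u$, the matrix $K_x$ is linear in the $k$-vector $b_x+2Q_x\hat w_u$. Thus the $K_x$ span at most $k$ dimensions. The last two terms of (9) are linear in $\theta_x=(Q_x,\alpha_x)$. We next bound the Frobenius norms of these two maps.

**Step 2: the term containing $\rho_x$.** Given $\mathcal F_{t_3}$, we have $[\nu\otimes\nu']\le1$, $[\xi]\le1$ and $\mathbb E_{t_3}\|\xi\|^2\le k$. By (6), both $\mathbb E_{t_3}[\nu\otimes\nu'\otimes\xi]$ and $\mathbb E_{t_3}[\xi\otimes Z]$ have norm at most $\sqrt k$. Applying (6) again, with $[B]\le\sqrt2$, gives

$$\|\mathbb E_u[B\otimes\nu\otimes\nu'\otimes\xi]\|+\|\mathbb E_u[B\otimes\xi\otimes Z]\|\lesssim\sqrt k.\tag{10}$$

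**Step 3: four parts of $Y$.** The map $Q\mapsto\mathbb E_u[YQG]$ has Frobenius norm $\|\mathbb E_u[Y\otimes G]\|$. By (7), $Y=Y_1+\dots+Y_5$, where

$$\begin{aligned}
Y_1&=B(\hat w_{t_2}-\hat w_u)^\top,&
Y_2&=B(\nu+\nu')^\top/2,\\
Y_3&=(\operatorname{avg}_sU_s\nu_{s+1})\Delta_{t_2}^\top,&
Y_4&=\operatorname{avg}_sU_s\Delta_s(\hat w_s-\hat w_{t_2})^\top,\\
Y_5&=\operatorname{avg}_sU_s(\Delta_s\Delta_s^\top-C_s).
\end{aligned}$$

We claim that $\mathbb E\|\mathbb E_u[Y_i\otimes G]\|\lesssim\sqrt k$ for $i\le4$. Throughout we use $\|G\|^2\le k$.

For $Y_1$, put $V=\mathbb E_{t_2}[B\otimes G]$, so that $\|V\|^2\le2k$ by (6). The norm in question equals $\|\mathbb E_u[\Delta_u\otimes V]\|$. Apply Lemma B.1 and average over the $k$ values of $u$.

For $Y_2$ and $Y_3$, conditioning on the factor that precedes the noise gives $[Y_2]\lesssim1$ and $[Y_3]\le1$. The latter uses (5). Now apply (6).

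For $Y_4$, (5) gives $[\hat w_s-\hat w_{t_2}]\le1$ given $\mathcal F_u$. By (6), the term with index $s$ contributes at most $(\mathbb E_u\|\mathbb E_s[\Delta_s\otimes G]\|^2)^{1/2}$. Average over $s$ and apply Lemma B.1.

**Step 4: the part $Y_5$.** Put $h=\lceil k^{3/4}\rceil$. For $t_2\le s<t_3$, let $t=s+2h\le t_5$. Let $\zeta,\zeta'$ be the average noises over $(s,s+h]$ and $(s+h,t]$. Their sub-Gaussian parameters are at most $k^{1/4}$. Define

$$X_s=U_s(\Delta_s\Delta_s^\top-C_s),\qquad N_s=U_s(\zeta\zeta'^\top+\zeta\Delta_s^\top+\Delta_s\zeta'^\top).$$

The sum $X_s+N_s$ is $\mathcal F_t$-measurable, while $\mathbb E_sX_s=0$ and $\mathbb E_s^*N_s=0$. Write $V_s=\mathbb E_tG-\mathbb E_sG$ and $V_s^*=\mathbb E_t^*G-\mathbb E_s^*G$. Splitting $G=\mathbb E_tG+(G-\mathbb E_tG)$ gives

$$\mathbb E_u[X_s\otimes G]=\mathbb E_u[\mathbb E_tX_s\otimes V_s]+\mathbb E_u[N_s\otimes(V_s-V_s^*)].\tag{11}$$

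Each step belongs to at most $2h$ of the intervals $(s,t]$. Orthogonality of martingale increments and Lemma B.2 therefore give

$$\operatorname{avg}_s\mathbb E_u\|V_s\|^2\le2h,\qquad
\operatorname{avg}_s\mathbb E_u\|V_s^*\|^2\le2h,\qquad
\operatorname{avg}_s\mathbb E_u\operatorname{tr}\Pi_{st}\le2h\lambda.\tag{12}$$

In the rest of this step, $[\cdot]$ is computed given $\mathcal F_u$. From (5) and $U_sC_sU_s\preceq\lambda I$,

$$[N_s]\lesssim k^{1/4}+k^{1/8}\sqrt\lambda .$$

In the notation of Lemma B.2, $\mathbb E_tX_s=\Gamma_{st}(C_t+\lambda I)+U_smm^\top$. For a fixed matrix $F$ with $\|F\|=1$, Cauchy–Schwarz gives

$$\begin{aligned}
\langle F,\mathbb E_tX_s\rangle^2
&\le\operatorname{tr}\Pi_{st}\cdot\big(\|F(C_t+\lambda I)^{1/2}\|^2+\|Fm\|^2\big)\\
&=\operatorname{tr}\Pi_{st}\cdot\big(\lambda+\mathbb E_t\|F\Delta_s\|^2\big).
\end{aligned}$$

By (5) and Jensen's inequality over the singular directions of $F$, we have $\mathbb E_u\exp(\|F\Delta_s\|^2/16)\le\sqrt2$. Hence $\mathbb E_u(\|F\Delta_s\|^2-48\log k)_+\lesssim k^{-3}$. Since $\operatorname{tr}\Pi_{st}\lesssim k^2$ surely,

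$$[\mathbb E_tX_s]^2\lesssim(\lambda+\log k)\,\mathbb E_u\operatorname{tr}\Pi_{st}+1/k.$$

Apply (6) to (11), and average using (12) and Cauchy–Schwarz. This yields

$$\|\mathbb E_u[Y_5\otimes G]\|\lesssim h\sqrt{\lambda(\lambda+\log k)}+\sqrt h\,\big(k^{1/4}+k^{1/8}\sqrt\lambda\big).$$

Together with Step 3 and $\lambda\ge k^{-1/4}$, it gives

$$\mathbb E\|\mathbb E_u[Y\otimes G]\|\lesssim k^{3/4}\sqrt{\lambda(1+\lambda)\log k}.\tag{13}$$

**Step 5: conclusion.** Apply Lemma B.4 to (9), conditionally on $u$ and $\mathcal F_u$. By (10) and (13), the required expectation is at most a constant times

$$v\sqrt{\min\{1,\lambda'\}\log k}\left(\sqrt k+\frac{\sqrt k\log k}{\lambda\sqrt{\lambda'}}+k^{3/4}\sqrt{\frac{(1+\lambda)\log k}\lambda}\right).$$

Finally, use $\lambda\ge k^{-1/4}$ and $\min\{1,\lambda'\}(1+\lambda)/\lambda\le2$. ∎

### B.3 Proposition B.6 with its proof

Proposition B.5 controls an averaged version of $Q_x$. We remove the averaging by passing the remainder to earlier and earlier blocks.

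Set

$$L=\big\lceil\sqrt{\log k/\log\log k}\big\rceil,\qquad J=\lceil k^{1/L}\rceil,\qquad e_l=5kJl,\qquad S=e_L+k.$$

Then $S\le k\phi$, and each interval $(e_{l-1},e_l]$ consists of $J$ blocks. Write $\Delta=\Delta_{s^*}$.

**Proposition B.6.** $\mathbb E\max_x|\Delta^\top Q_x\Delta|\le\phi\,k^{3/4}$.

*Proof.* We allow auxiliary randomness independent of $\omega$, the observations and $s^*$. Call $a=A\Delta$ *$(l,\alpha)$-admissible* if $A$ is determined by $\mathcal F_{e_L}$ and auxiliary randomness, and

$$\|A\|_{\rm op}\le2^{L-l},\qquad\mathbb E_{e_l}aa^\top\preceq\alpha C_{e_l},\qquad\alpha\le8^{L-l}.$$

The expectation also averages over $s^*$ and the auxiliary randomness. By (5), such a vector is $4^{L-l+1}$-sub-Gaussian given any $\mathcal F_s$ with $s\le e_L$.

Let $q_l$ be the supremum of $\mathbb E\max_x|a^\top Q_xb|$ over $(l,\alpha)$-admissible $a$ and $(l,\beta)$-admissible $b$ with $\alpha\beta\le(64/J)^{L-l}$. The vector $\Delta$ is $(L,1)$-admissible, so it suffices to bound $q_L$. Cauchy–Schwarz gives

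$$q_0\le k(64/J)^{L/2}\le8^L\sqrt k.$$

We will show that, for $1\le l\le L$,

$$q_l\lesssim\log^2k\,\big(q_{l-1}+8^Lk^{3/4}\log^{3/2}k\big).\tag{14}$$

Iterating gives $q_L\le(\log k)^{O(L)}k^{3/4}$, which is the proposition.

**Splitting by scale.** Fix a pair $a,b$ in the definition of $q_l$. Using fresh randomness, choose one of the $J$ blocks in $(e_{l-1},e_l]$ uniformly. In that block choose $u$ uniformly from $[t_0,t_1)$. Then $\mathbb E_uaa^\top\preceq\alpha C_u$ and $\mathbb E_ubb^\top\preceq\beta C_u$.

For $\lambda=2^jk^{-1/2}\le k$, $j\ge0$, let $P_\lambda$ be the spectral projection of $C_u$ onto $[\lambda,2\lambda)$. Let $P_0$ be the projection onto $[0,k^{-1/2})$. Expanding $a$ and $b$ produces $O(\log^2k)$ terms.

By Cauchy–Schwarz, a term involving $P_0$ contributes at most $\sqrt{\alpha\beta}\,k^{3/4}$. A term whose two scales are below $k^{-1/4}$ contributes at most $2\sqrt{\alpha\beta}\,k^{3/4}$.

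For any other term, symmetry of $Q_x$ lets us assume $\lambda\ge\lambda'$ and $\lambda\ge k^{-1/4}$. Write $\Gamma=\Gamma_u^\lambda$ and $G_0=\Gamma_u^{\lambda'}$. Taking inverses on the ranges of the projections, put

$$a'=\Gamma^{-1}P_\lambda a,\qquad b'=G_0^{-1}P_{\lambda'}b.$$

Both matrices applied here have operator norm at most $2$, and

$$\mathbb E_ua'a'^\top\preceq8\alpha\lambda I,\qquad\mathbb E_ub'b'^\top\preceq8\beta\lambda'I.\tag{15}$$

**Removing the average.** With fresh auxiliary randomness, draw $(\bar\Gamma',G')$ from the conditional law of $(\bar\Gamma,G)$ given $u$ and $\mathcal F_u$. Let $\mathbb E'$ average over this draw only. Then

$$\begin{aligned}
(P_\lambda a)^\top Q_xP_{\lambda'}b
={}&a'^\top\bar Q_xb'
+\mathbb E'\big[((\Gamma-\bar\Gamma')a')^\top Q_x\,G_0b'\big]\\
&+\mathbb E'\big[(\bar\Gamma'a')^\top Q_x(G_0-G')b'\big].
\end{aligned}\tag{16}$$

Proposition B.5 bounds the first term, with $v=4\cdot8^L$. We check that the other two pairs occur in the definition of $q_{l-1}$. Their measurability and operator-norm conditions are immediate.

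Let $a''=(\Gamma-\bar\Gamma')a'$. Conditional independence, (15), matrix convexity of the square and Lemma B.2 give

$$\mathbb E_ua''a''^\top\preceq8\alpha\lambda\,\mathbb E_u(\Gamma-\bar\Gamma)^2\preceq8\alpha\lambda\big(\Gamma_u^\lambda-\mathbb E_u\Gamma_{t_5}^\lambda\big).$$

Now take expectations given $\mathcal F_{e_{l-1}}$. Since $\Gamma_s^\lambda$ is a supermartingale, replacing $u$ by $t_0$ only increases the right side. The average over the $J$ blocks then telescopes, so

$$\mathbb E_{e_{l-1}}a''a''^\top\preceq\frac{8\alpha\lambda}J\Gamma_{e_{l-1}}^\lambda\preceq\frac{8\alpha}JC_{e_{l-1}}.$$

Thus $a''$ is $(l-1,8\alpha/J)$-admissible. The same argument shows that $(G_0-G')b'$ is $(l-1,8\beta/J)$-admissible.

The conditional second moment of $\bar\Gamma'a'$ is at most

$$8\alpha\lambda\,\mathbb E_u\bar\Gamma^2\preceq8\alpha\lambda\Gamma\preceq8\alpha C_u.$$

Hence this vector is $(l-1,8\alpha)$-admissible. Finally, $G_0b'=P_{\lambda'}b$ is $(l-1,\beta)$-admissible.

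For each of the two pairs, the product of the parameters is at most $64\alpha\beta/J$. By Jensen's inequality, the last two terms of (16) contribute at most $2q_{l-1}$. This proves (14). ∎

### B.4 Proof of Theorem 4.3

Write $s=s^*$ and $p_x=b_x+2Q_x\hat w_s$. Then

$$f_x-\mathbb E_sf_x=p_x^\top\Delta+\big(\Delta^\top Q_x\Delta-\mathbb E_s\Delta^\top Q_x\Delta\big)+\langle\alpha_x,Z-\mathbb E_sZ\rangle.$$

Proposition B.6 bounds the second term, and the third is at most $2\sqrt k$. It remains to bound the first.

Let $\lambda_0=(H+2\sqrt k)^{-2}$. Since $\|p_x\|\le\lambda_0^{-1/2}$, the eigenspaces of $C_s$ below $\lambda_0$ contribute at most $\sqrt k$. The remaining spectrum is covered by $O(\log(k+H))$ intervals $[\lambda,2\lambda)$.

Fix one such interval, with spectral projection $P_\lambda$. We need only consider histories with $P_\lambda\ne0$, and on these $\lambda\le\|C_s\|_{\rm op}$. By (7),

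$$\sqrt\lambda\,\Gamma_sp_x=\mathbb E_s[f_x\xi_s]-\mathbb E_s\big[(\Delta^\top Q_x\Delta+\langle\alpha_x,Z\rangle)\xi_s\big].$$

The first vector on the right has norm at most $1$. The second is a linear image of $(Q_x,\alpha_x)$ under a map of Frobenius norm at most $\|\kappa_s\|+\sqrt k$, where

$$\kappa_s=\mathbb E_s[\Delta_s\otimes\Delta_s\otimes\xi_s].$$

Take the inner product with $\lambda^{-1/2}\Gamma_s^{-1}P_\lambda\Delta$, whose conditional second moment is at most $8I$. This gives

$$\mathbb E_s\max_x|p_x^\top P_\lambda\Delta|\lesssim\sqrt k+\|\kappa_s\|.\tag{17}$$

To bound $\kappa_s$, replace its first factor by $z_s$, which does not change the expectation. By (7),

$$\kappa_s=\mathbb E_s[z_s\otimes\Delta_s\otimes(\xi_s-\xi_{s+1})]+\sqrt\lambda\,\mathbb E_s[z_s\otimes(\Gamma_{s+1}-\Gamma_s)].$$

Put $\vartheta_s=\operatorname{tr}(\Gamma_s-\mathbb E_s\Gamma_{s+1})$. We have

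$$\sqrt\lambda\,(\xi_s-\xi_{s+1})=U_s(\hat w_{s+1}-\hat w_s)+(\Gamma_{s+1}-\Gamma_s)\Delta_{s+1}.$$

Lemma B.2 therefore bounds both $\mathbb E_s\|\xi_s-\xi_{s+1}\|^2$ and $\mathbb E_s\|\Gamma_{s+1}-\Gamma_s\|^2$ by $\vartheta_s$. Given $\mathcal F_s$, we also have $[z_s\otimes\Delta_s]^2\le5k\|C_s\|_{\rm op}$ and $[z_s]^2\le2k$. By (6),

$$\|\kappa_s\|\lesssim\sqrt{k\|C_s\|_{\rm op}\vartheta_s}.$$

Average over the $k$ values of $s^*$. Telescoping gives $\mathbb E\vartheta_{s^*}\le1$. Lemma B.1 with $V=w$ gives $\mathbb E\|C_{s^*}\|^2\le6k$, and hence $\mathbb E\|C_{s^*}\|_{\rm op}\le\sqrt{6k}$. By Cauchy–Schwarz and (17), each interval contributes $O(k^{3/4})$. Summing over the intervals completes the proof. ∎

## C Proof of Theorem 4.4

The unit-norm matrices of rank at most $r$ have an $\eta$-net of size at most $(9/\eta)^{(d+1)r}$ [4, Lemma 3.1]. Discretizing the radius as well gives $\log|\Omega|\lesssim k\log(1/\eta)$.

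**The value of the game.** Fix a prior on $\Omega$ and consider the following strategy. In each step, request a hint. Then, as long as some $X\in\mathcal A$ has posterior variance $\operatorname{Var}(f_X)>1$, probe such an arm.

An ideal probe equals $\sigma$ with probability $1/2+\varepsilon f_X/(2\sigma)$. By Pinsker's inequality, each of these probes reduces the posterior entropy by at least $\varepsilon^2/(2\sigma^2)$ in conditional expectation. Hints do not increase the expected entropy. The expected total number of these probes is therefore at most $2\sigma^2\log|\Omega|/\varepsilon^2$.

In particular, every step ends almost surely, and (4) holds. Stop at step $s^*$. By Lemma 4.2, Theorem 4.3 and Markov's inequality, with probability at least $0.98$ the probe budget is respected and all posterior means are within $100\Psi$ of the truth.

Name any $\hat\omega$ whose values are within $100\Psi$ of these means. On the preceding event such an element exists, and the learner wins.

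Every prior thus admits a strategy that wins with probability at least $0.98$. The game has finitely many parameters and finitely many deterministic strategies. By von Neumann's minimax theorem, one mixed strategy wins with probability at least $0.98$ against every $\omega\in\Omega$.

**Actual probes.** Stage 1 and the $S+k$ hints use $\phi\,\tilde O(M/\tau^2)$ probes. There are $\tilde O(k/\varepsilon^2)$ further probes in $\mathcal A$. These counts depend only polylogarithmically on $1/\eta$. We can therefore take $\eta$ inverse polynomial in $d$, $M$ and $1/\tau$, so that $\eta\le\varepsilon$ and $\eta$ times the total count is at most $0.01$.

Couple the Stage 1 probes with ideal probes for $\Theta^*$. If $\Theta^*$ is plausible, choose $\omega\in\Omega$ within distance $\eta$ of it, and couple the Stage 2 probes with ideal probes for $\omega$. Each coupling fails with probability at most $\eta$. The total failure probability is at most $0.01$.

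For each of the two types of probes, set the pull budget to $100$ times the expected cost of its maximum number of probes. By Markov's inequality, a budget is exceeded with probability at most $0.02$.

Including the failure probability in Lemma 4.2, one repetition succeeds with probability at least $0.94$. On success,

$$\max_{X\in\mathcal A}|\langle X,\hat\omega-\Theta^*\rangle|\le200\Psi\varepsilon+\eta\le\phi\,\tilde O(k^{3/4}\varepsilon).$$

With probability at least $1-\delta$, more than half of the repetitions succeed. All the medians then satisfy the same bound. ∎

## D Proof of Theorem 4.5

There are $O(\log(2T))$ phases, and all their estimates are valid with probability at least $1-\delta$. Work on this event.

The best arm of $\mathcal A_0$ is never eliminated. The inner product of every arm in $\mathcal A_{j+1}$ with $\Theta^*$ is within $4\gamma_j$ of that of the best arm. Since $\mu$ is increasing and Lipschitz, the reward gap is $O(\gamma_j)$. Restricting to $\mathcal A_0$ adds $O(1)$ to the total regret.

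In phase $0$, charge a constant for every pull. Since $\varepsilon_0=2\sqrt rD_{rr}/d$ and $M\ge d^2$, the cost is

$$\phi\,\tilde O\Big(\frac M{\tau_0^2}+\frac k{\varepsilon_0^2}\Big)=\phi\,\tilde O\Big(\frac{dM}{D_{rr}^2}\Big).$$

In phase $j\ge1$, a pull inside $\mathcal A_j$ costs $O(\gamma_{j-1})$. The phase therefore costs

$$\phi\,\tilde O\Big(\frac M{\tau_j^2}+\frac k{\varepsilon_j^2}\cdot k^{3/4}\varepsilon_j\Big)=\phi\,\tilde O\Big(\frac\Xi{\varepsilon_j}\Big).$$

These costs increase geometrically. By the definition of $j^*$, their sum is $\phi\,\tilde O(\sqrt{\Xi k^{3/4}T})$. The final arm costs $O(T\gamma_{j^*})$, which satisfies the same bound. If the horizon ends during a phase, these bounds still apply.

Finally,

$$\sqrt{\Xi k^{3/4}}\lesssim d^{3/8}r^{5/8}\sqrt{M/D_{rr}}+(dr)^{5/4},$$

which proves the theorem. ∎
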